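# Choosing Collaborators Privately Is Harder Than Collaborating: Limits of Decentralized Personalized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ users, each with $m$ examples, who learn personalized combinations of $n$ base predictors together with a collaboration graph. They minimize the objective of Zantedeschi, Bellet and Tommasi, with unit norm bound and coupling strength. These authors suggested that their method might admit an unusually good trade-off between privacy and accuracy. We study how far this holds when the collection of all messages must be $(\varepsilon,\delta)$-differentially private.

On any given graph, error $\tilde O((m\varepsilon)^{-2/3})$ per unit of degree is achievable, with logarithmic dependence on $n$. We refine this to a formula in the spectrum of the graph. For large $n$ and small $\delta$, the formula is tight up to logarithms on a class that contains all unweighted vertex-transitive graphs of degree at least two.

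Learning the graph is much harder. For large even $K\le n$, $m\gtrsim\log K$, $\delta\le m^{-2}$ and small graph regularization parameters, every private protocol has worst-case error $\Omega(\min\{1,\sqrt K/(m\varepsilon)\})$ on the same scale. For $n=K$, the threshold $m\varepsilon\approx\sqrt K$ is tight up to logarithms.

## 1 INTRODUCTION

Keeping data on personal devices removes the need for a central database, but it does not make learning private. Messages are computed from local examples and can reveal them. In a fully decentralized system, no trusted party is available to hide this information, so each user must protect what it sends.

Zantedeschi et al. (2020) proposed Dada, a decentralized method that alternates between boosting personalized models and learning which users should collaborate. Its communication is logarithmic in the number of base predictors. They close their paper by suggesting that such scarce communication could yield a better privacy/accuracy trade-off than the one known for linear models (Bellet et al., 2018).

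In this work, we examine this suggestion for all protocols that minimize their objective. The two halves of the problem behave in opposite ways. When the graph is given, privacy costs only logarithmic factors in the dimension, and a well-connected graph reduces the cost. When the graph must be learned, a user may have to test every other user as a partner, and its privacy budget cannot support that many tests.

Our contributions are the following. (1) For any given graph, we design a private protocol with one-bit broadcasts whose error is logarithmic in $n$ and governed by the spectrum of the graph. (2) For balanced graphs, large $n$ and small $\delta$, we prove a lower bound that matches it up to logarithms. In the same regime, protocols that transmit their final models, as Dada does, gain at most logarithmic factors from the graph. (3) For the joint problem with $n\ge K$, small $\delta$ and small graph regularization parameters, we show that approaching the optimum requires of order $\sqrt K/\varepsilon$ examples per user. (4) For $n=K$, we observe that this many examples, up to logarithms, already let every user publish its whole loss function. Scarce communication therefore cannot lower this threshold by more than logarithmic factors.

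## 2 RELATED WORK

**Private personalized learning.** We use the privacy model of Bellet et al. (2018). Their analysis assumes strong convexity, and their noise is calibrated to the norm of a gradient, which in our setting is polynomial in $n$. Gauthier et al. (2023) give a private algorithm for personalized learning over a graph of servers. Liu et al. (2022) quantify how mean regularization averages privacy noise in mean estimation. Bietti et al. (2022) show that local parameters which are never released improve the trade-off. To our knowledge, earlier work gives neither dimension-free matching bounds in terms of the graph nor a privacy lower bound for learning the graph.

**Private optimization over the $\ell_1$ ball.** For one model and a trusted curator, private Frank-Wolfe attains the near-optimal rate $\tilde O((m\varepsilon)^{-2/3})$ for smooth losses (Talwar et al., 2015). Without smoothness, polynomial dependence on the dimension is necessary (Asi et al., 2021). Our rate reduces to the first one on bounded-degree graphs and improves on it on denser regular graphs, without using smoothness. Our protocol draws on stability through regularization (Chaudhuri et al., 2011), the use of an $\ell_1$ constraint to remove noise (Nikolov et al., 2013), and one-bit messages with public coins (Bassily and Smith, 2015).

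**Lower bounds.** Lemma 3 is a version of the fingerprinting or score argument (Bun et al., 2014; Cai et al., 2023), which Cai et al. (2024) apply to federated estimation. McGregor et al. (2010) connected two-party privacy to information complexity. We follow that idea and use the cut-and-paste argument of Bar-Yossef et al. (2004). Hsu et al. (2014) prove impossibility results for private matching when a participant's entire preferences form one record. We protect single examples and ask how many are needed. The new steps are the spectral analysis and the embeddings of these information bounds into the boosting objective.

## 3 PROBLEM SETTING AND NOTATIONS

Each user $k\in[K]$ holds $m$ examples. An example is represented by its vector of margins under the $n$ base predictors, which can be any point of $[-1,1]^n$. We write $a_{k,1},\dots,a_{k,m}$ for these vectors. A model $\alpha_k$ lies in the unit $\ell_1$ ball $\mathbb B\subset\mathbb R^n$, and the models form the rows of a matrix $\alpha\in\mathcal M=\mathbb B^K$.

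**Objective function.** A graph has symmetric weights $w_{kl}\ge0$, no loops, and degrees $d_k=\sum_lw_{kl}$. The local loss, the objective for a given graph, and the joint objective are
$$\mathcal L_k(x)=\log\sum_{i=1}^me^{-\langle a_{k,i},x\rangle},$$
$$f_w(\alpha)=\sum_kd_k\mathcal L_k(\alpha_k)+\frac12\sum_{k<l}w_{kl}\|\alpha_k-\alpha_l\|^2,$$
$$J(\alpha,w)=f_w(\alpha)+\lambda\sum_{k<l}w_{kl}^2-\sum_k\log(d_k+\delta_0).$$
Here $\lambda,\delta_0\ge0$. This is the objective of Zantedeschi et al. with equal confidences, $\beta=\mu_1=\mu_2=1$, and their graph regularizer, which comes from Kalofolias (2016).

**Private protocols.** Users may use public and private coins, interact in any pattern, and compute without limit. The *transcript* $\Pi$ consists of the public coins and all messages, and takes finitely many values. A protocol is *private* if replacing one example of one user gives a transcript $\Pi'$ with
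$$\Pr[\Pi\in E]\le e^\varepsilon\Pr[\Pi'\in E]+\delta\quad\text{for every set }E.$$
In particular, there are no hidden channels or computational assumptions. Each user computes its final model from $\Pi$ and its own data and coins. A learned graph must be a function of $\Pi$, as it is in Dada, where every updated weight is transmitted.

Throughout, $K,n\ge3$, $1/m\le\varepsilon\le1$ and $0<\delta\le1/2$. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive constants that may change from line to line.

**Spectral quantities.** For a graph without isolated users, let $W=(w_{kl})$, $D=\operatorname{diag}(d_k)$, $\Lambda=D-W$ and $N=D^{-1/2}WD^{-1/2}$. We write $\|X\|_\Lambda^2=\langle X,\Lambda X\rangle$. Let $1=\tau_1\ge\dots\ge\tau_K$ be the absolute values of the eigenvalues of $N$, and define
$$\varphi(\rho)=\min\Big\{\Big(\frac{\rho}{m^2\varepsilon^2}\Big)^{1/3},\Big(\frac{\rho}{m\varepsilon^2}\Big)^{1/2}\Big\},\qquad \Phi=\max_{j\in[K]}\tau_j^2\,\varphi(j/K).$$
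The function $\varphi$ is strictly increasing, $\varphi(\rho)/\sqrt\rho$ is nonincreasing, and $\Phi\le\varphi(1)=(m\varepsilon)^{-2/3}\le 1$.

**Outline.** Section 4 treats a given graph and Section 5 a learned graph. Section 6 gives examples. All proofs are in the supplementary material.

## 4 PRIVATE BOOSTING OF PERSONALIZED MODELS

In this section, the graph is public and has no isolated users.

### 4.1 Decentralized Algorithm

Stronger regularization makes a model cheaper to disclose but more biased. The best compromise differs across the spectrum, so each user computes one model per spectral band.

Let $I_0=\{1,\dots,j_0\}$ index the values $\tau_j>1/2$. For $i\ge1$, let $I_i=\{j\in[K]:2^{i-1}j_0<j\le2^ij_0\}$. There are $H=O(\log K)$ nonempty bands. Let $P_i$ project onto the eigenvectors in band $i$, and set
$$W_i=D^{1/2}NP_iD^{1/2},\quad Q_i=D^{1/2}N^2P_iD^{1/2},\quad\rho_i=|I_i|/K,\quad\eta_i=\varphi(\rho_i).$$

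We use the regularizer $h(x)=\frac{e^2}2(\log n)\|x\|_p^2$ with $p=1+1/\log n$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ (Ball et al., 1994). Since $\|x\|_1\le e\|x\|_p$, the function $h$ is $1$-strongly convex in $\ell_1$, and $0\le h\le C\log n$ on $\mathbb B$.

For a large absolute constant $C_0$, put
$$T=\lceil\Phi^{-2}\rceil,\qquad s_i=\min\Big\{\frac1{\sqrt m},\frac1{m\sqrt{\eta_i}}\Big\},\qquad B_i=2+\frac{C_0s_i}{\varepsilon}\sqrt{TH\log(1/\delta)}.$$
The users maintain public matrices $Z^i\in\mathcal M$, initially zero, and repeat the following $T$ times.

1. *Local step:* with $Y=\sum_iW_iZ^i$, user $k$ computes for every band
$$\alpha_k^i=\arg\min_{x\in\mathbb B}\ d_k\big(\mathcal L_k(x)+\tfrac12\|x\|^2+\eta_ih(x)\big)-\langle Y_k,x\rangle.$$
2. *Communication step:* for each $k$ and $i$, a fresh public vector $g\in\{\pm1\}^n$ is drawn uniformly. User $k$ broadcasts a random sign $b$ with mean $\langle g,\alpha_k^i\rangle/B_i$. Everyone forms the unbiased estimate $\hat\alpha_k^i=B_ibg$.
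3. *Update step:* each row of $Z^i$ takes an exponential-weights step over the $2n$ vertices of $\mathbb B$. Its loss vector is the corresponding row of $Q_i(Z^i-\hat\alpha^i)$, and the step size is given in Section A.

User $k$ outputs the average of its models $\alpha_k^0$ and never transmits it.

### 4.2 Error Analysis and Optimality

**Theorem 1.** *The protocol is private, and each user broadcasts $O(\Phi^{-2}\log K)$ bits. For all datasets,*
$$\mathbb Ef_w(\alpha)-\min f_w\le C\,Kd_{\max}\,\Phi\,\log n\,\log^{3/2}K\,\sqrt{\log(1/\delta)}.$$
*A private variant with a single band has error at most $C(m\varepsilon)^{-2/3}\log n\sqrt{\log(1/\delta)}\sum_kd_k$.*

For the converse, call a graph *$\nu$-balanced* if:

- $d_{\max}\le\nu d_{\min}$;
- $w_{kl}\le d_k/2$ for all $k,l$;
- for every $\tau>0$, the projector $P$ onto the eigenvectors of $N$ with absolute eigenvalue at least $\tau$ satisfies $P_{kk}\le\nu\operatorname{rank}(P)/K$ for all $k$.

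Every unweighted vertex-transitive graph of degree at least two is $1$-balanced, because these projectors commute with its automorphisms.

**Theorem 2.** *For each $\nu\ge1$ there are $c,C>0$ such that the following holds. Let the graph be $\nu$-balanced, $\delta\le c/(Km^2)$ and $n\ge C\Phi^{-1}\log(2/\Phi)$. For every private protocol, there are datasets with*
$$\mathbb Ef_w(\alpha)-\min f_w\ge c\,Kd_{\max}\frac{\Phi}{\log(2/\Phi)}.$$
*If the final models are functions of the transcript, the statement also holds with $\Phi$ replaced throughout by $(m\varepsilon)^{-2/3}$.*

Thus $\Phi$ is the optimal error per unit of degree in this regime, up to logarithms. The second statement applies to any private version of Dada that outputs the models it has sent. To benefit from the graph, users must keep their final models to themselves.

**Remark 1 (Other losses).** Theorem 1 only uses that the losses are continuous and convex, and that replacing an example changes a loss by an $O(1/m)$-Lipschitz function in $\ell_1$. It therefore also covers nonsmooth losses such as the average hinge loss.

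## 5 PRIVATE LEARNING OF THE COLLABORATION GRAPH

We now minimize $J$ over both the models and the graph. For $m\ge3$, an optimal graph has total degree at most $K/(\log m-1)$ (Section E). An error of order $K/\log m$ is therefore at least a constant per unit of degree.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Put $\Psi=\min\{1,\sqrt K/(m\varepsilon)\}$. Let $K\ge C$ be even, and assume*
$$n\ge K,\quad m\ge C\log K,\quad\delta\le m^{-2},\quad\delta_0\le\frac1{2\log m},\quad\lambda\le c\,\Psi\log m.$$
*For every private protocol, there are datasets with*
$$\mathbb EJ(\alpha,w)-\min J\ge c\,\Psi\,\frac K{\log m}.$$
*This remains true if the models are chosen optimally, with no privacy constraint, once the graph is fixed.*

In the hard instance, each user's data rates every other user, and a few pairs rate each other highly. Without privacy, two users can recognize such a pair by exchanging one number each. With privacy, a user's budget is spread over $K-1$ candidates, and almost all of these pairs remain undiscovered.

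For example, take $\varepsilon=1$, $n=K=m^2$, $\delta=m^{-2}$, $\delta_0\le1/(2\log m)$ and any fixed $\lambda$, with $m$ large and even. Every given graph allows error $\tilde O(m^{-2/3})$ per unit of degree, while the joint problem has error $\Omega(1)$.

Standard results on private query release give a converse.

**Proposition 1.** *For $m\ge8$ and all $\lambda,\delta_0\ge0$, there is a one-round private protocol with*
$$\mathbb EJ(\alpha,w)-\min J\le\frac K{\log m}\Big(\frac{\sqrt n}{m\varepsilon}\Big)^{1/2}\operatorname{polylog}(n,m,K,1/\delta).$$

This protocol publishes an approximation of every loss function and is not computationally efficient. Still, for $n=K$ and under the assumptions of Theorem 3, no protocol reaches a small constant error with substantially less data.

## 6 EXAMPLES

An unweighted $d$-regular graph has $\sum_j\tau_j^2=K/d$. Summing $\tau_j^2\le\Phi\sqrt{K/j}/\varphi(1)$ gives a lower bound on $\Phi$, and $\tau_j^2\le\min\{1,K/(jd)\}$ gives an upper bound:
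$$\frac{(m\varepsilon)^{-2/3}}{2d}\le\Phi\le\varphi(1/d).$$
A disjoint union of cliques of degree $d$ has $K/(d+1)$ eigenvalues equal to one. A connected Ramanujan graph has $\tau_j^2\le4/d$ for $j\ge3$. This yields the following rates.

| Graph | $\Phi$, up to constants |
|---|---|
| Cycle | $(m\varepsilon)^{-2/3}$ |
| Disjoint cliques of degree $d\ge2$ | $\min\{(dm^2\varepsilon^2)^{-1/3},(dm\varepsilon^2)^{-1/2}\}$ |
| Vertex-transitive Ramanujan graph of degree $d$ | $\varphi(1/K)+(m\varepsilon)^{-2/3}/d$ |

At a given degree, separate clusters have the largest privacy cost and expanders have the smallest.

## 7 FUTURE WORK

Our protocol is synchronous, uses broadcast and assumes that everyone knows the graph. An asynchronous version using only local information would be closer to Dada. The optimal rate on unbalanced graphs is open, as are the exact rate of the joint problem and the case $K\gg n$. Finally, Theorem 3 concerns the global optimum and leaves open whether a local optimum can be reached privately with less data.

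## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar and Zhang (2016). Deep learning with differential privacy. *CCS*.
- Asi, Feldman, Koren and Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. arXiv:2103.01516.
- Ball, Carlen and Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Bar-Yossef, Jayram, Kumar and Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Bassily and Smith (2015). Local, private, efficient protocols for succinct histograms. *STOC*.
- Bellet, Guerraoui, Taziki and Tommasi (2018). Personalized and private peer-to-peer machine learning. arXiv:1705.08435.
- Bietti, Wei, Dudík, Langford and Wu (2022). Personalization improves privacy-accuracy tradeoffs in federated learning. arXiv:2202.05318.
- Bun, Ullman and Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
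- Cai, Chakraborty and Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.
- Cai, Wang and Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.
- Chaudhuri, Monteleoni and Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Gauthier, Gogineni, Werner, Huang and Kuh (2023). Personalized graph federated learning with differential privacy. arXiv:2306.06399.
- Gupta, Roth and Ullman (2012). Iterative constructions and private data release. *TCC*.
- Hardt and Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Hsu, Huang, Roth, Roughgarden and Wu (2014). Private matchings and allocations. *STOC*.
- Kalofolias (2016). How to learn a graph from smooth signals. arXiv:1601.02513.
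- Liu, Hu, Wu and Smith (2022). On privacy and personalization in cross-silo federated learning. arXiv:2206.07902.
- McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan (2010). The limits of two-party differential privacy. *FOCS*.
- Nikolov, Talwar and Zhang (2013). The geometry of differential privacy: the sparse and approximate cases. *STOC*.
- Talwar, Thakurta and Zhang (2015). Nearly optimal private LASSO. *NIPS*.
- Zantedeschi, Bellet and Tommasi (2020). Fully decentralized joint learning of personalized models and collaboration graphs. *AISTATS*. arXiv:1901.08460.

# SUPPLEMENTARY MATERIAL

Section A analyzes the protocol. Section B proves an information bound, which Sections C and D use for the two lower bounds. Section E proves Proposition 1. Auxiliary notation is local to each section.

## A PROOF OF THEOREM 1

Let $t_i=\max_{j\in I_i}\tau_j$. The first index of a band $i\ge1$ is at least $|I_i|$, and $\tau_{j_0}>1/2$. This gives the first inequality below. The second follows by checking the two branches of $\varphi$.
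$$t_i^2\eta_i\le4\Phi,\qquad s_i\sqrt{\rho_i}/\varepsilon\le\eta_i.\tag{1}$$

### A.1 Privacy

**Lemma 1.** *For fixed $Y$, replacing an example of user $k$ moves $\alpha_k^i$ by at most $Cs_i$ in Euclidean norm.*

*Proof.* On $\mathbb B$, the vector $-\nabla\mathcal L_k$ is an average of the margin vectors with weights at most $e^2/m$. A replacement preserves the relative weights of the other examples, so it changes the gradient by at most $4e^2/m$ in $\ell_\infty$. Let $v$ be the displacement of the minimizer. Adding the strong convexity inequalities at the two minimizers gives
$$\|v\|^2+\eta_i\|v\|_1^2\le(4e^2/m)\|v\|_1.$$
Hence $\|v\|_1\le\min\{2,4e^2/(m\eta_i)\}$, and substituting this on the right proves the claim. ∎

We now bound the moments of the privacy loss, as in Abadi et al. (2016). Fix neighboring datasets and a common past. Only the bits of the affected user have different conditional laws.

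Given $g$, let $\mu,\mu'$ be the two laws of one such bit, with means $u,u'\in[-\frac12,\frac12]$. The variable $\zeta=\mu/\mu'-1$ has mean zero under $\mu'$, and $|\zeta|\le2|u-u'|$. For $q\ge1$,
$$\mathbb E_\mu(\mu/\mu')^q=\mathbb E_{\mu'}(1+\zeta)^{q+1}\le\mathbb E_{\mu'}e^{(q+1)\zeta}\le\cosh\big(4q(u-u')\big).$$
Here $u-u'=\langle g,v\rangle/B_i$ with $\|v\|\le Cs_i$, so the average over $g$ is at most $\exp(Cq^2s_i^2/B_i^2)$.

Take $q=2\log(1/\delta)/\varepsilon$ and multiply these conditional bounds over the $TH$ bits. For large $C_0$, the $q$-th moment of the likelihood ratio of the transcript is at most $1/\delta$. The ratio therefore exceeds $e^\varepsilon$ with probability at most $e^{-q\varepsilon}/\delta=\delta$, which proves privacy.

### A.2 Convergence Analysis

**Lemma 2.** *In every round and for every $U\in\mathcal M$,*
$$f_w(\alpha^0)-f_w(U)\le\sum_i\langle Q_i(Z^i-\alpha^i),Z^i-U\rangle+CHKd_{\max}\Phi\log n.$$

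*Proof.* The optimality of $\alpha^0$ gives
$$\sum_kd_k\big(\mathcal L_k(\alpha^0_k)-\mathcal L_k(U_k)\big)\le\langle D\alpha^0-Y,U-\alpha^0\rangle+C\eta_0\log n\sum_kd_k.$$
Put $\Delta=\alpha^0-U$. Since $D\alpha^0-Y=\Lambda\alpha^0-\sum_iW_i(Z^i-\alpha^0)$, we obtain
$$f_w(\alpha^0)-f_w(U)\le\sum_i\langle W_i(Z^i-\alpha^0),\Delta\rangle-\tfrac12\|\Delta\|_\Lambda^2+C\eta_0\log n\sum_kd_k.\tag{2}$$

Fix a column and a unit eigenvector of $N$ in band $i$, with eigenvalue $\chi$. Let $z,b,a$ be the corresponding coefficients of $D^{1/2}(Z^i-\alpha^0)$, $D^{1/2}(\alpha^i-\alpha^0)$ and $D^{1/2}\Delta$. They contribute $\chi^2(z-b)(z+a)$ to the sum in the lemma and $\chi za-\frac12(1-\chi)a^2$ to (2). With $u=\chi z$, the first contribution minus the second is
$$\tfrac12(1-\chi)(u-a)^2+\tfrac12(1+\chi)u^2-\chi b\big[(1+\chi)u-\chi(u-a)\big].$$
In band $0$ this is nonnegative, because $b=0$. In the other bands $|\chi|\le\frac12$, and Cauchy–Schwarz shows that it is at least $-3\chi^2b^2$.

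The total deficit is thus at most $3d_{\max}\sum_{i\ge1}t_i^2\|\alpha^i-\alpha^0\|^2$. Strong convexity gives $\|\alpha_k^i-\alpha_k^0\|^2\le C|\eta_i-\eta_0|\log n$, and (1) completes the proof. ∎

Exponential weights with step size $\gamma$ and loss vectors $G_1,\dots,G_T$ has regret at most $\log(2n)/\gamma+\frac\gamma2\sum_t\|G_t\|_\infty^2$.

Given the past, the rows of $\hat\alpha^i$ are independent and their entries lie in $[-B_i,B_i]$. By Hoeffding's lemma, each entry in row $k$ of $Q_i(\hat\alpha^i-\alpha^i)$ is subgaussian with variance proxy $B_i^2\|(Q_i)_k\|^2$. Also $\|Q_i\|_{\rm op}\le d_{\max}t_i^2$ and $\operatorname{rank}Q_i\le\rho_iK$. Therefore
$$\sum_k\mathbb E\|(Q_i(Z^i-\hat\alpha^i))_k\|_\infty^2\le V_i:=CKd_{\max}^2t_i^4(1+B_i^2\rho_i\log n).$$

Choose the step size $\gamma_i=\sqrt{K\log(2n)/(TV_i)}$, and let $U$ minimize $f_w$. Since $\hat\alpha^i$ is unbiased, the expected time average of term $i$ in Lemma 2 is at most
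$$C\sqrt{KV_i\log n/T}\le CKd_{\max}\,\Phi\log n\sqrt{H\log(1/\delta)},$$
where we used (1). Summing over the bands and applying convexity to the averaged output proves the first bound.

For the single-band variant, take $H=1$, $P_0=I$, $\eta_0=\varphi(1)$ and $T=\lceil\eta_0^{-2}\rceil$. The privacy proof is unchanged. In Lemma 2 we always have $b=0$, so the additive error is only the last term of (2).

The matrix $Q_0=WD^{-1}W$ is nonnegative with row sums $d_k$. The loss vectors of row $k$ thus have $\ell_\infty$ norm at most $2d_kB_0$. With step size $\sqrt{\log(2n)/T}/(d_kB_0)$, its average regret is at most $Cd_kB_0\sqrt{\log n/T}\le Cd_k\eta_0\sqrt{\log n\log(1/\delta)}$. Summing over $k$ proves the second bound. ∎

## B INFORMATION IN A PRIVATE TRANSCRIPT

Split $tb$ coordinates into $t$ blocks of size $b$. For $\theta\in[-1,1]^{tb}$, let $\mathcal P_\theta$ be the law of a vector with independent blocks, each of which is a signed unit vector $\pm e_i$ chosen with probability proportional to $e^{\pm\theta_i}$. Such a vector has $\ell_1$ norm $t$ and covariance at most $(2/b)I$.

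Suppose that each user $k$ in some set draws $z_{k,1},\dots,z_{k,r}$ from $\mathcal P_{\theta_k}$, all independently. Each draw determines one example, and all other examples are fixed. Let $p_\theta$ be the law of the transcript of a private protocol, and put
$$\sigma_k=\mathbb E\Big[\sum_i(z_{k,i}-\mathbb Ez_{k,i})\ \Big|\ \Pi\Big].$$

**Lemma 3.** *For each transcript $\pi$, the probability $p_\theta(\pi)$ is a product of factors, each depending on at most one $\theta_k$. For every $\theta$,*
$$\sigma_k=\nabla_{\theta_k}\log p_\theta(\Pi),\qquad\mathbb E\,\sigma_k\sigma_l^\top=0\ \ (k\ne l),\qquad\mathbb E\|\sigma_k\|^2\le Cr^2(\varepsilon^2/b+\delta t).$$

*Proof.* The event $\Pi=\pi$ fixes the public coins and imposes a separate condition on each user's data and private coins. This gives the factorization. The first identity follows by differentiating the exponential family $\mathcal P_\theta$. The second follows by differentiating $\sum_\pi p_\theta(\pi)=1$ in $\theta_k$ and in $\theta_l$.

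For the bound, fix $i$ and write $\tilde z=z_{k,i}-\mathbb Ez_{k,i}$, $u(\Pi)=\mathbb E[\tilde z\mid\Pi]$ and $a=\mathbb E\|u(\Pi)\|^2$. Let $\Pi'$ be the transcript when $z_{k,i}$ is replaced by an independent copy. The variables $X=\langle u(\Pi),\tilde z\rangle$ and $X'=\langle u(\Pi'),\tilde z\rangle$ are bounded by $4t$ in absolute value, and
$$\mathbb EX=a,\qquad\mathbb EX'=0,\qquad\mathbb EX'^2\le2a/b.$$
Privacy gives $\mathbb EX_+\le e^\varepsilon\mathbb EX'_++4t\delta$ and $\mathbb EX_-\ge e^{-\varepsilon}\mathbb EX'_--4t\delta$. Hence $a\le\sinh(\varepsilon)\sqrt{2a/b}+8t\delta$, so $a\le C(\varepsilon^2/b+\delta t)$. The triangle inequality over $i$ finishes the proof. ∎

The same factorization shows that, given $\Pi$, the law of the outputs of users with fixed data does not depend on $\theta$.

## C PROOF OF THEOREM 2

Rescale the weights so that $d_{\max}=1$. Constants may depend on $\nu$. Let $j$ attain the maximum in $\Phi$, and put $\tau=\tau_j$ and $\rho=j/K$.

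We split the users into three sets. Those in $A$ hold a hidden signal, those in $B$ need to learn it, and those in $O$ pull the signal coordinates towards zero.

### C.1 Splitting the Users

**Lemma 4.** *There are a partition $[K]=A\cup B\cup O$ and matrices $U\in\mathbb R^{A\times j}$, $Y\in\mathbb R^{B\times j}$ and $V=W_{AB}Y$ such that:*

*(a) every user in $A$ has at least a quarter of its degree in $O$, and every connected component meets $O$;*

*(b) $\|U\|^2\le K$, $\|U\|_{\rm op}^2\le1/\rho$, $\langle U,V\rangle\ge cK$, and the rows of $V$ have norm at most $C$;*

*(c) $\|Y\|^2\le CK/\tau^2$.*

*Proof.* By maximality, $\tau_i^2\le\tau^2\sqrt{j/i}$ for $i\le j$, so $\operatorname{tr}N^2\le2K\tau^2$. The matrix $N^2$ is a nonnegative combination of the projectors in the definition of balance. Hence $\sum_kw_{kl}^2\le(N^2)_{ll}\le2\nu\tau^2$ for every $l$.

Let $E$ contain the first $j$ orthonormal eigenvectors, with eigenvalues $\chi_i$. Maximality gives $\tau_{j+1}<\tau_j$ when $j<K$, so balance applies to $EE^\top$. Put
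$$U^0=\rho^{-1/2}D^{1/2}E,\qquad Y^0=\rho^{-1/2}D^{-1/2}E\operatorname{diag}(1/\chi_i).$$
Then $WY^0=U^0$, $\|U^0_k\|^2\le\nu$, $K/\nu\le\|U^0\|^2\le K$, $\|U^0\|_{\rm op}^2\le1/\rho$ and $\|Y^0\|^2\le\nu K/\tau^2$.

Color each user independently red, blue or white with probabilities $p$, $p$ and $1-2p$, where $p=1/(300\nu^5)$. Let $Y^1$ equal $Y^0/p$ on blue rows and zero elsewhere, and let $V^1=WY^1$. Then $\mathbb EV^1=U^0$ and
$$\mathbb E\|V^1\|^2\le K+p^{-1}\sum_{k,l}w_{kl}^2\|Y^0_l\|^2\le3\nu^2K/p.$$

Call $k$ *bad* if $\|V^1_k\|^2>\nu^2/p^3$ or if more than $3/4$ of its degree goes to nonwhite users. The first condition holds for at most $3p^2K$ users in expectation. Under the second, the sum of $w_{kl}w_{kl'}/d_k^2$ over ordered pairs of distinct nonwhite users exceeds $3/16$, because $w_{kl}\le d_k/2$. This sum has mean at most $4p^2$, so the second condition has probability at most $22p^2$. The expected number of bad users is thus at most $25p^2K$.

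Let $A$ consist of the red users that are not bad. The color of $k$ is independent of $V_k^1$ and of whether $k$ is bad. By Cauchy–Schwarz,
$$\mathbb E\sum_{k\in A}\langle U^0_k,V^1_k\rangle\ge p\Big(\frac K\nu-\sqrt{\nu\cdot25p^2K\cdot3\nu^2K/p}\Big)=\frac{pK}{2\nu}.$$
Fix a coloring that attains this value. Let $B$ be the blue users, excluding components that are entirely blue, and let $O$ be all remaining users. Restricting $U^0$ to $A$ and $Y^1$ to $B$ proves the lemma. ∎

### C.2 Hard Instance

We will choose a small constant $\kappa\le1$, then a large integer constant $t_0$, and then a small $\gamma\le1$. Until each is chosen, $c$ and $C$ do not depend on it. With $M=1/\varphi(\rho)\in[1,mK]$, set
$$r=\lceil m/M\rceil,\quad b=\lceil M/m\rceil,\quad t=t_0\lceil\min(M,m)\rceil,\quad s=tb.$$
Checking the cases $M\le m$ and $M>m$ gives
$$m\le rt\le4t_0m,\qquad s\le2t_0M,\qquad b\le K,\qquad\varepsilon^2r^2/(tb^2)\le4\rho/t_0.$$

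Call the first $s$ coordinates the *signal coordinates*. Draw $g\in\mathbb R^{j\times s}$ with independent standard Gaussian entries. Put $\xi=Vg$ and $\theta_k=\tanh(\kappa\xi_k/d_k)$, entrywise. The datasets are as follows.

- A user $k\in A$ has $r$ margin vectors $\gamma z_{k,i}$, where $z_{k,i}\sim\mathcal P_{\theta_k}$ is supported on the signal coordinates. Its other margin vectors are zero.
- A user in $B$ has only zero margin vectors.
- Every margin vector of a user in $O$ is $0$ on the signal coordinates and $1$ elsewhere.

Define $\sigma_k$ as in Section B, conditionally on $g$. If $\delta\le1/(t_0Km^2)$, Lemma 3 gives
$$\mathbb E\|\sigma_k\|^2\le(C/t_0)\min\{\rho s,\ r^2s/b^2\}.\tag{3}$$

### C.3 The Signal Stays Uncertain

Let $\bar g=\mathbb E[g\mid\Pi]$ and $\tilde\xi=V(g-\bar g)$. Gaussian integration by parts gives $\bar g=\mathbb E[\nabla_g\log p_\theta(\Pi)\mid\Pi]$. By the chain rule, the orthogonality in Lemma 3 and (3),
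$$\mathbb E\|\bar g\|^2\le C\sum_{k\in A}\|V_k\|^2\,\mathbb E\|\sigma_k\|^2\le CK\rho s/t_0.$$
Lemma 4(b) now yields
$$\mathbb E\langle\tilde\xi,Ug\rangle=s\langle V,U\rangle-\mathbb E\langle\xi,U\bar g\rangle\ge(c-C/\sqrt{t_0})Ks.$$
Since $\mathbb E\|Ug\|^2\le Ks$, all sufficiently large $t_0$ satisfy
$$cKs\le\mathbb E\|\tilde\xi\|^2\le\mathbb E\|\xi\|^2\le CKs.\tag{4}$$

### C.4 The Optimum Follows the Signal

Let $\Lambda'$ and $D'$ be the restrictions of $\Lambda$ and $D$ to $A\cup B$. By Lemma 4(a), $\Lambda'$ is invertible. The entries of $\Lambda'^{-1}D'$ are the expected visit counts of the random walk killed on $O$, and the expected number of visits to $A$ is at most $4$. Together with $\Lambda\preceq2I$, this shows that $G=(\Lambda'^{-1})_{AA}$ satisfies $\frac12I\preceq G\preceq4\nu I$.

For $k\in A$, put $\bar a_k=\frac\gamma m\sum_iz_{k,i}$. On $\mathbb B$, the weights of the examples in $\nabla\mathcal L_k$ are $(1+O(\gamma))/m$. Hence
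$$\|\bar a_k\|_1\le4t_0\gamma,\qquad\|\nabla\mathcal L_k(x)+\bar a_k\|_1\le Ct_0\gamma^2.$$
The gradients of users in $B$ vanish.

For small $\gamma$, the map $X\mapsto-\Lambda'^{-1}D'(\nabla\mathcal L_k(X_k))_k$ therefore sends the product of unit $\ell_1$ balls in $\mathbb R^s$ into the product of balls of radius $1/2$. Brouwer's theorem gives a fixed point. Choose one for each of the finitely many possible datasets, extend it by zero on $O$, and call it $X^*$. Then
$$(\Lambda X^*)_k=-d_k\nabla\mathcal L_k(X^*_k)\quad(k\in A\cup B),\tag{5}$$
$$\|X^*_k-(GD_A\bar a)_k\|_1\le Ct_0\gamma^2\quad(k\in A).\tag{6}$$

Coordinate $i$ of $\mathcal P_\theta$ has mean $\sinh\theta_i/\sum_{i'}\cosh\theta_{i'}$, with the sum taken over its block. When $\theta=\tanh y$, this mean multiplied by $b$ differs from $y_i$ by at most $C(y_i^2+b^{-1}\sum_{i'}y_{i'}^2)$. Consequently,
$$\mathbb E[D_A\bar a\mid\Pi,g]=\frac{\gamma r}{mb}\Big(\kappa\xi+R+\frac brD_A\sigma\Big),\qquad\mathbb E\|R\|^2\le C\kappa^4Ks.$$
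The matrix $\tilde\xi$ is a function of $(\Pi,g)$, and $\mathbb E\langle G\xi,\tilde\xi\rangle=\mathbb E\langle G\tilde\xi,\tilde\xi\rangle$. By (3) and (4),
$$\mathbb E\langle GD_A\bar a,\tilde\xi\rangle\ge\frac{\gamma rs}{mb}K\big(c\kappa-C\kappa^2-C/\sqrt{t_0}\big).$$

Fix $\kappa$ and then $t_0$ so that the bracket is a positive constant, and note that $rs/(mb)\ge1$. The Gaussian maximal inequality gives $\mathbb E\|\tilde\xi_k\|_\infty\le C\sqrt{\log2s}$. By (6), taking $\gamma=c'/\sqrt{\log2s}$ with a small constant $c'$ yields
$$\mathbb E\langle X_A^*,\tilde\xi\rangle\ge c\gamma K.\tag{7}$$

### C.5 Conclusion

Let $X$ be the signal columns of the output $\alpha$. Put $\Delta=X-X^*$ and $\Gamma=\|\Delta\|_\Lambda^2+\sum_{k\in O}d_k\|\Delta_k\|^2$, and define
$$F(X)=\sum_{k\in A\cup B}d_k\mathcal L_k(X_k)+\sum_{k\in O}d_k(\log m-1+\|X_k\|_1)+\tfrac12\|X\|_\Lambda^2.$$
The $\ell_1$ constraint gives $f_w(\alpha)\ge F(X)$. If we extend $X^*$ by letting the users in $O$ spread unit mass evenly over the other coordinates, we get $\min f_w\le F(X^*)+K/(n-s)$.

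For $k\in O$, we have $\|(\Lambda X^*)_k\|_\infty\le d_k/2$ and $\|X_k\|_1\ge\|\Delta_k\|^2$. Expanding the quadratic around $X^*$ and using (5) with convexity gives $F(X)-F(X^*)\ge\Gamma/2$. Thus
$$f_w(\alpha)-\min f_w\ge\Gamma/2-K/(n-s).\tag{8}$$

By Lemma 4(a), each $k\in A$ satisfies $\frac{d_k}4\|\Delta_k\|^2\le2\sum_{l\in O}w_{kl}(\|\Delta_k-\Delta_l\|^2+\|\Delta_l\|^2)$. Hence $\|\Delta_A\|^2\le C\Gamma$. Since $(\Lambda X^*)_B=0$, the matrix
$$S=\Lambda_{BB}X_B-W_{BA}X^*_A=(\Lambda\Delta)_B+W_{BA}\Delta_A+W_{BO}\Delta_O$$
also satisfies $\|S\|^2\le C\Gamma$.

Given $\Pi$, the output $X_B$ is independent of $g$. Using (7) and Lemma 4(c),
$$c\gamma K\le\mathbb E\langle W_{BA}X_A^*,Y(g-\bar g)\rangle=-\mathbb E\langle S,Y(g-\bar g)\rangle\le C\sqrt{\mathbb E\Gamma}\,\sqrt{Ks}/\tau.$$
Therefore $\mathbb E\Gamma\ge c\gamma^2K\tau^2/s\ge cK\Phi/\log(2/\Phi)$. The assumption on $n$ absorbs the last term of (8). The bound holds on average over the datasets, and hence for some choice of them.

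Now suppose that the outputs are functions of $\Pi$. In place of Lemma 4, take $j=K$, $\rho=1$ and $B=\emptyset$. Let $A$ be the larger side of a maximum cut and $O$ the other side, and let $U=V$ consist of the rows of the identity indexed by $A$. Properties (a) and (b) hold, so (7), (8) and $\|\Delta_A\|^2\le C\Gamma$ remain valid.

Since $\mathbb E\langle X_A,\tilde\xi\rangle=0$, we get $c\gamma K\le-\mathbb E\langle\Delta_A,\tilde\xi\rangle\le C\sqrt{Ks\,\mathbb E\Gamma}$. This gives the claim with $\varphi(1)$ in place of $\Phi$. ∎

## D PROOF OF THEOREM 3

### D.1 Hard Instance

Independently for each pair $\{k,l\}$, draw $(\theta_{kl},\theta_{lk})$ as follows. With probability $p=300/K$, the pair is *planted* and receives $(1,1)$. Otherwise it receives $(0,0)$, $(U,0)$ or $(0,U)$ with equal probabilities, where $U$ is uniform on $[0,1]$. For large $K$, each of these three cases has probability at least $1/4$.

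For a small absolute constant $c_0$, put $r=\lfloor c_0\Psi m\rfloor$ and $\Delta=r/m$. The constants in the theorem are chosen after $c_0$. We may thus assume that $m$, $K$ and $r/\log K$ are as large as needed, and that $\Delta\ge c_0\Psi/2$.

User $k$ draws independent vectors $z_{k,1},\dots,z_{k,r}$. Their coordinates $l\in[K]\setminus\{k\}$ are independent signs with mean $\tanh\theta_{kl}$, and their other coordinates are zero. This is the setting of Lemma 3 with $b=1$ and $t=K-1$. The dataset of user $k$ consists of:

- the $r$ vectors $\frac12(\mathbf1+z_{k,i})$;
- $\lfloor m/2\rfloor$ copies of $\frac12(\mathbf1+e_k)$;
- copies of $\frac12\mathbf1$ for the remaining examples.

Let $\bar z_{kl}$ be the average of coordinate $l$ over the $r$ draws of user $k$. Define the cost of a pair by
$$Z_{kl}=\min_{x,y\in\mathbb B}\ \mathcal L_k(x)+\mathcal L_l(y)+\tfrac12\|x-y\|^2.$$

**Lemma 5.** *There are $Z_0=2\log m+O(1)$ and $\kappa\in[c,C]$, independent of the pair and of the draws, such that*
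$$|Z_{kl}-Z_0+\kappa\Delta(\bar z_{kl}+\bar z_{lk})|\le C\Delta^2.$$
*The constants do not depend on $c_0$, provided it is small.*

*Proof.* Put $R(u)=1+\frac{\lfloor m/2\rfloor}m(e^{-u/2}-1)$, $\psi=\log R$ and $Q_k(x)=\frac1r\sum_i(e^{-\langle z_{k,i},x\rangle/2}-1)$. Then
$$\mathcal L_k(x)=\log m-\tfrac12\langle\mathbf1,x\rangle+\psi(x_k)+\log\big(1+\Delta Q_k(x)/R(x_k)\big).$$
The last term is $C\Delta$-Lipschitz in $\ell_1$ on $\mathbb B$. Let $G(x,y)$ be the objective defining $Z_{kl}$ with these last terms removed.

On $[-1,1]$ we have $c\le-\psi'\le\frac12$ and $\psi''\ge c$. So some $v\in[c/2,\frac14]$ satisfies $2v=-\psi'(u)$ with $u=(1+v)/2$. Set
$$x^\circ=ue_k+(1-u)e_l,\qquad y^\circ=(1-u)e_k+ue_l.$$
At this point, $\nabla_xG$ equals $-\frac12-v$ in coordinates $k,l$ and $-\frac12$ elsewhere.

For $x\in\mathbb B$, the number $o=1-x_k-x_l\in[0,2]$ bounds the $\ell_1$ mass outside $\{k,l\}$. Hence
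$$\langle\nabla_xG,x-x^\circ\rangle\ge vo,\qquad\|x-x^\circ\|_1\le2|x_k-u|+2o.$$
The symmetric statements hold for $y$. Combining them with $\psi''\ge c$ gives
$$G(x,y)-G(x^\circ,y^\circ)\ge c\big(\|x-x^\circ\|_1^2+\|y-y^\circ\|_1^2\big).$$

After adding a $C\Delta$-Lipschitz function to $G$, the minimum is therefore within $C\Delta^2$ of the value at $(x^\circ,y^\circ)$. Finally,
$$Q_k(x^\circ)=\cosh\tfrac{1-u}2-1-\bar z_{kl}\sinh\tfrac{1-u}2.$$
Expanding the logarithm proves the lemma with $\kappa=\sinh(\frac{1-u}2)/R(u)$. ∎

Put $\omega=\kappa\Delta\tanh1\le1$. With probability at least $0.9$, the following two events both hold.

1. Every pair satisfies $|Z_{kl}-Z_0+\kappa\Delta(\tanh\theta_{kl}+\tanh\theta_{lk})|\le0.05\,\omega$.
2. Some perfect matching has at least $90\%$ of its pairs planted.

The first follows from Lemma 5 and Hoeffding's inequality, since $c_0$ is small and $r/\log K$ is large. For the second, the probability that some $\lceil K/10\rceil$ users contain no planted pair is at most $2^Ke^{-pK^2/300}=(2/e)^K$. Outside this event, a maximal matching of planted pairs covers at least $90\%$ of the users, and we complete it arbitrarily.

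### D.2 A Good Graph Uses Planted Pairs

Let $Z_1=Z_0-1.05\,\omega$ and $F(d)=Z_1d/2-\log(d+\delta_0)$. The minimizer $d^*=2/Z_1-\delta_0$ is of order $1/\log m$, and $F'(2d^*)\ge c\log m\ge1$. By convexity,
$$F(d)\ge F(d^*)+(d-2d^*)_+.\tag{9}$$

For the output graph, define $q_{kl}=w_{kl}/\max\{2d^*,d_k,d_l\}$. These numbers are functions of $\Pi$, lie in $[0,1]$, and have sum at most $K/2$ over all pairs. Moreover,
$$\sum_{k<l}(w_{kl}-2d^*q_{kl})\le\sum_k(d_k-2d^*)_+,\tag{10}$$
as one sees by charging each nonnegative term on the left to its endpoint of larger degree.

On event 1, every pair costs at least $Z_1-\omega$, and unplanted pairs cost at least $Z_1$. Distribute each term $d_k\mathcal L_k$ over the edges at $k$. By (9) and (10), *every* $\alpha\in\mathcal M$ satisfies
$$J(\alpha,w)\ge\sum_kF(d_k)-\omega\sum_{\rm planted}w_{kl}\ge KF(d^*)-2\omega d^*\sum_{\rm planted}q_{kl}.\tag{11}$$

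For comparison, give weight $d^*$ to the pairs of the matching in event 2, and give each pair its optimal models. The average cost of these pairs is at most $Z_0-1.75\,\omega=Z_1-0.7\,\omega$. On both events, therefore,
$$\min J\le KF(d^*)-0.35\,K\omega d^*+\lambda K(d^*)^2/2.\tag{12}$$

### D.3 A Private Protocol Misses Them

**Lemma 6.** *For small $c_0$ and large $K$, we have $\mathbb E\sum_{\rm planted}q_{kl}\le K/10$.*

*Proof.* Write $\mathsf H(P,P')=\|\sqrt P-\sqrt{P'}\|$. Let $I_{kl}(\theta)$ be the second moment of coordinate $l$ of $\sigma_k$, which is the Fisher information for $\theta_{kl}$. Lemma 3 and $\delta\le m^{-2}$ give, for every $\theta$,
$$\sum_lI_{kl}(\theta)\le Cr^2(\varepsilon^2+\delta K)\le Cc_0^2K.\tag{13}$$

Fix a pair and the parameters of all other pairs. Let $P_{uv}$ be the law of the transcript when $(\theta_{kl},\theta_{lk})=(u,v)$. Integrating the derivative of $\sqrt{P_{u0}}$ gives
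$$\mathsf H^2(P_{00},P_{10})\le\frac14\int_0^1I_{kl}(u,0)\,du.$$
The case $(U,0)$ has probability at least $1/4$. Averaging over the other pairs thus gives $\mathbb E\,\mathsf H^2(P_{00},P_{10})\le\mathbb EI_{kl}$, and similarly $\mathbb E\,\mathsf H^2(P_{00},P_{01})\le\mathbb EI_{lk}$.

The factorization in Lemma 3 gives $P_{00}P_{11}=P_{10}P_{01}$ pointwise. Hence $\mathsf H(P_{00},P_{11})=\mathsf H(P_{10},P_{01})$, which is the cut-and-paste identity. By the triangle inequality,
$$\mathbb E\,\mathsf H^2(P_{00},P_{11})\le2\,\mathbb E(I_{kl}+I_{lk}).$$

Now $P_{11}\le2P_{00}+2(\sqrt{P_{11}}-\sqrt{P_{00}})^2$ pointwise, and the case $(0,0)$ has probability at least $1/4$. Since $0\le q_{kl}\le1$,
$$\mathbb E[q_{kl}\mid\{k,l\}\text{ planted}]\le8\,\mathbb Eq_{kl}+4\,\mathbb E(I_{kl}+I_{lk}).$$
Multiply by $p$ and sum over the pairs. By (13), the result is at most $p(4K+Cc_0^2K^2)$, which is at most $K/10$ for small $c_0$ and large $K$. ∎

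The error is always nonnegative, and (11) and (12) hold with probability at least $0.9$. Lemma 6 therefore gives
$$\mathbb E\big[\min_\alpha J(\alpha,w)-\min J\big]\ge0.1\,K\omega d^*-\lambda K(d^*)^2/2.$$
Since $\omega\ge c\Psi$ and $d^*$ is of order $1/\log m$, the assumption on $\lambda$ makes this at least $c\Psi K/\log m$. Some choice of datasets attains at least this average. ∎

## E PROOF OF PROPOSITION 1

We use private multiplicative weights (Hardt and Rothblum, 2010; Gupta et al., 2012). Let $\mathcal U$ be a finite set and $\mathcal Q$ a finite family of functions from $\mathcal U$ to $[-1,1]$. Given $m$ records, an $(\varepsilon,\delta)$-private mechanism releases all their empirical means within error $\eta$, with probability at least $1-\beta$, where
$$\eta^2\le\frac{\sqrt{\log|\mathcal U|}}{m\varepsilon}\operatorname{polylog}(|\mathcal Q|,m,\log|\mathcal U|,1/\beta,1/\delta).$$

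Each user rounds its margins to multiples of $1/m$, so $|\mathcal U|=(2m+1)^n$. It releases the means of all monomials of degree at most $q=\lceil\log_2m\rceil$, with $\beta=1/(Km)$, and clips and rounds the answers to the same grid.

For $x\in\mathbb B$, the degree-$q$ Taylor polynomial of $a\mapsto e^{-\langle a,x\rangle}$ has error $O(1/m)$ on the cube. The absolute values of its coefficients sum to at most $e$. The released values therefore estimate $\frac1m\sum_ie^{-\langle a_{k,i},x\rangle}$ uniformly in $x$, within $C(\eta+1/m)$.

Clip this estimate to $[1/e,e]$, take its logarithm and add $\log m$. This gives public continuous losses $\hat{\mathcal L}_k$ whose largest error $E=\max_k\sup_{\mathbb B}|\hat{\mathcal L}_k-\mathcal L_k|$ satisfies $\mathbb EE\le C(\eta+1/m)$. All users output the same global minimizer of the resulting objective $\hat J$.

Both the true and the estimated losses are at least $\log m-1$. At a minimizer of $J$ or $\hat J$, the derivative under rescaling of $w$ vanishes. Hence
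$$(\log m-1)\sum_kd_k\le\sum_k\frac{d_k}{d_k+\delta_0}\le K.$$
So $|J-\hat J|\le EK/(\log m-1)$ at both minimizers, and the output has error at most $2EK/(\log m-1)$. Taking expectations completes the proof. ∎
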